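# Attainable matrices of tail asymmetry and Ramsey numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which matrices occur as the Kato–Yoshiba–Eguchi matrix of pairwise tail asymmetries of a $d$-dimensional copula at level $u$. Every symmetric matrix with zero diagonal is shown to occur if and only if $u\le 1/d$. For larger $u$ we study the largest $r$ such that all entries can be chosen freely in $[-r,r]$. When $du$ is bounded, this radius is expressed through off-diagonal Ramsey numbers, with a bounded additive error. Its ratio to $\log d$ tends to $1/k$ if $du$ is fixed in $(k,k+1)$, and to $1/k+1/k^2$ if $du=k\ge2$. The order of the radius is found at all remaining levels. In particular, it is $\sqrt{\log(1/u)/(du)}$ for $(\log d)/d\le u\le 1/4$.

## 1 Introduction

Dependence among many variables is usually reported pair by pair, in the form of a matrix. The entries of such a matrix can seldom be chosen freely, because a single joint distribution has to produce all of them. This matters whenever a model is calibrated to separately estimated entries or to a stress scenario.

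Let $(X_1,\dots,X_d)$ be distributed according to a copula. For a level $0<u<1/2$, put
$$
p^U_{ij}=\mathbb P(X_i>1-u,\ X_j>1-u),\qquad p^L_{ij}=\mathbb P(X_i\le u,\ X_j\le u).
$$
Kato, Yoshiba and Eguchi (2020) measure the tail asymmetry of a pair by $\alpha_{ij}(u)=\log(p^U_{ij}/p^L_{ij})$, with $\log(0/0)=0$. In their last section they form the matrix $\boldsymbol A(u)=(\alpha_{ij}(u))$ and leave its properties for future study.

A single entry can take any real value. The question considered here is how much freedom remains when all entries are prescribed together. Since only ratios are prescribed, one may try to meet any target by making both joint probabilities very small. We shall see that Ramsey theory decides how far this can be done.

Compatibility has mainly been studied for tail dependence coefficients. Embrechts, Hofert and Wang (2016) characterized their matrices through Bernoulli vectors, and Fiebig, Strokorb and Schlather (2017) studied the resulting polytope. Janßen, Neblung and Stoev (2023) proved that membership in it is NP-complete. Milek (2026) gave a linear formulation that covers both tails at a finite level. The measure $\alpha_{ij}(u)$ was developed further by Koike, Kato and Yoshiba (2024), but we know of no result on the range of $\boldsymbol A(u)$.

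We determine the size of the largest centered cube contained in this range. Its radius is infinite up to $u=1/d$, and then descends a staircase whose steps are logarithms of inverse Ramsey numbers. It is of constant order when $u$ is of order $(\log d)/d$, and it tends to zero beyond that scale.

Section 2 defines the radius and gives its basic properties. Section 3 treats bounded $du$, and Section 4 treats larger levels. Section 5 compares the results with earlier work, Section 6 gives an example, and Section 7 lists what remains open. All proofs are in the Supplementary Material that follows the references.

We assume $d\ge3$, and write $[d]=\{1,\dots,d\}$ and $\lambda=du$. The set of real symmetric $d\times d$ matrices with zero diagonal is $\mathscr H_d$. We write $f\lesssim g$ if $f/g$ is bounded above by a constant, and $f\asymp g$ if also $g\lesssim f$.

## 2 Definitions and basic properties

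**Definition 1.** A matrix $A\in\mathscr H_d$ is *attainable at level $u$* if $\boldsymbol A(u)=A$ for some $d$-dimensional copula. The *radius* is
$$
r_d(u)=\sup\bigl\{r\ge0:\ \text{every }A\in\mathscr H_d\text{ with }\max_{i,j}|a_{ij}|\le r\text{ is attainable at level }u\bigr\}.
$$

The matrix $\boldsymbol A(u)$ depends only on the random sets $U=\{i:X_i>1-u\}$ and $L=\{i:X_i\le u\}$, each of mean size $\lambda$. By a *tail law* we mean the law of any pair $(U,L)$ of disjoint subsets of $[d]$ such that $\mathbb P(i\in U)=\mathbb P(i\in L)$ for each $i$. These common values are its *margins*. For a tail law, let $p^U_{ij}=\mathbb P(i,j\in U)$ and $p^L_{ij}=\mathbb P(i,j\in L)$.

**Proposition 1.** *A matrix $A\in\mathscr H_d$ is attainable at level $u$ if and only if some tail law with all margins equal to $u$ has $\log(p^U_{ij}/p^L_{ij})=a_{ij}$ for $i\neq j$. The copula can then be chosen so that $\boldsymbol A(v)=A$ for all $v\le u$. In particular, $r_d(u)$ is non-increasing in $u$.*

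A *sign pattern* is a matrix $\sigma\in\mathscr H_d$ with off-diagonal entries $\pm1$. We identify it with the graph on $[d]$ whose edges are the pairs with $\sigma_{ij}=1$.

**Definition 2.** A tail law is *$r$-admissible* for $\sigma$ if
$$
p^U_{ij}\ge e^r p^L_{ij}\ \text{ on edges},\qquad p^L_{ij}\ge e^r p^U_{ij}\ \text{ on non-edges}.\tag{1}
$$

Although $\boldsymbol A(u)$ is not linear in the copula, it is enough to examine sign patterns.

**Proposition 2.** *If every sign pattern has an $r$-admissible tail law with all margins greater than $u$, then $r_d(u)\ge r$.*

The first theorem locates the level at which constraints appear.

**Theorem 1.** *Every matrix in $\mathscr H_d$ is attainable at level $u$ if and only if $u\le1/d$. For $u>1/d$,*
$$
r_d(u)\le\log\frac{d-1}{du-1}.
$$

By Proposition 1, the limit of $\boldsymbol A(u)$ as $u\downarrow0$ can therefore be any element of $\mathscr H_d$. All constraints on finite asymmetries come from working at a positive level.

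## 3 The radius for bounded $du$

The Ramsey number $R(k,t)$ is the least $n$ such that every graph on $n$ vertices has a clique of size $k$ or an independent set of size $t$. We use its inverse.

**Definition 3.** For $k\ge2$ and real $m\ge0$, let $t_k(m)$ be the smallest independence number of a graph with $\lceil m\rceil$ vertices and no $k$-clique. Put $\tau_1(d)=\infty$ and
$$
\tau_k(d)=\min_{m\in[d]}\ \max\Bigl\{t_k(m),\ \frac dm\,t_{k+1}(d)\Bigr\},\qquad k\ge2 .
$$

Thus $t_k(n)\ge t$ if and only if $R(k,t)\le n$. Also $t_{k+1}(d)\le\tau_k(d)\le t_k(d)$ for $k\ge2$.

**Theorem 2.** *For each integer $k\ge1$ there are constants $c_k$ and $d_k$ with the following property. If $d\ge d_k$ and $du=k+\eta>1$ with $|\eta|\le1/2$, then $|r_d(u)-\log\Phi|\le c_k$, where*
$$
\Phi=\begin{cases}\max\{\tau_k(d),\ t_k(|\eta|d)\},&\eta\le0,\\[2pt] \min\{\tau_k(d),\ t_{k+1}(d)/\eta\},&\eta>0.\end{cases}
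$$

The error is uniform in $\eta$, so the theorem also describes the transitions at integer values of $du$.

Known Ramsey bounds make the result explicit. Erdős and Szekeres (1935) proved $R(k,t)\le\binom{k+t-2}{k-1}$. Bradač (2026, Theorem 1.1) proved $R(k,t)\gtrsim t^{k-1}/(\log t)^{2k-4}$ for each fixed $k\ge3$; the case $k=4$ is due to Mattheus and Verstraete (2024). Moreover, $R(3,t)\asymp t^2/\log t$ (Ajtai, Komlós and Szemerédi, 1980; Kim, 1995).

**Corollary 1.** *Fix $\lambda>1$ and let $d\to\infty$.*

*(i) If $\lambda$ is not an integer, then $\exp\{r_d(\lambda/d)\}\asymp t_{\lceil\lambda\rceil}(d)$.*

*(ii) With $k$ an integer,*
$$
\frac{r_d(\lambda/d)}{\log d}\longrightarrow\begin{cases}1/k,&k<\lambda<k+1,\\ 1/k+1/k^2,&\lambda=k.\end{cases}
$$

*(iii) Up to a bounded error,*
$$
r_d(\lambda/d)=\begin{cases}\log d,&1<\lambda<2,\\ \frac34\log d+\frac14\log\log d,&\lambda=2,\\ \frac12\log d+\frac12\log\log d,&2<\lambda<3.\end{cases}
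$$

By (i), finding the radius at $u=(k-\frac12)/d$ up to a bounded error is the same problem as finding $t_k(d)$ up to a constant factor. By (ii), the limit at an integer lies strictly between the limits on its two sides.

## 4 The radius for larger levels

The next theorem covers all levels from $2/d$ upwards.

**Theorem 3.** *For all sufficiently large $d$, the following hold with absolute constants.*

*(i) If $2/d\le u\le1/4$, then*
$$
r_d(u)\asymp\frac{\log(1/u)}{du}+\sqrt{\frac{\log(1/u)}{du}}.
$$

*(ii) If $1/4\le u<1/2$, then*
$$
r_d(u)\asymp\frac{1-2u}{\sqrt{1+d(1-2u)}}.
$$

Consequently, along any sequence with $d\to\infty$, the radius tends to infinity if and only if $du/\log d\to0$. It tends to zero if and only if $du/\log d\to\infty$.

For slowly growing $du$ the leading constant can be identified.

**Theorem 4.** *For all $u>1/d$,*
$$
r_d(u)\ge\frac{\log d}{\lceil du\rceil}-5 .\tag{2}
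$$
*If $\lambda=du\to\infty$ and $\lambda\log\lambda=o(\log d)$, then $r_d(u)\sim(\log d)/\lambda$.*

## 5 Comparison with existing results

### 5.1 Compatibility of tail coefficients

The closest work on copulas is that of Milek (2026), which extends the Bernoulli approach of Embrechts, Hofert and Wang (2016) to both tails. It expresses compatibility at a given level as a linear problem in $3^d-1$ weights, and Proposition 1 uses its construction. That formulation tests a given specification. Theorems 1–4 instead describe what is possible for all specifications in a cube, as a function of the dimension and the level.

The reduction to sign patterns in Proposition 2 follows an idea from interval linear programming (Rohn, 1981).

### 5.2 Discrepancy of graphs

Erdős and Spencer (1974) showed that, for $\log d\lesssim n\le d$, every graph on $d$ vertices has a set of at most $n$ vertices in which the numbers of edges and non-edges differ by at least a constant times $n^{3/2}\sqrt{\log(5d/n)}$. See also Kang, Pach, Patel and Regts (2015). Dividing by $n^2$ and putting $n=du$ gives the square-root term in Theorem 3(i). Our upper bound for this term uses the usual random-graph argument.

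The lower bound needs more than an unbalanced set. It needs a distribution on sets, with exact margins, under which *every* pair is biased in the required direction relative to its own probability. Lemma S5 constructs such a distribution by a fractional version of the two-color induction of Erdős and Szekeres.

## 6 Example

With probability $u$, let $L=[d]$ and $U=\emptyset$. Otherwise let $L=\emptyset$, and put each index in $U$ independently with probability $u/(1-u)$. All margins equal $u$, and $p^L_{ij}=u$, $p^U_{ij}=u^2/(1-u)$. At $u=0.05$, joint crashes are therefore 19 times as likely as joint booms for every pair, in every dimension.

Mixed signs behave very differently. By the proof of (S9) below, if $du\ge2$, then for more than 99% of the sign patterns $\sigma$ the matrix $r\sigma$ can be attainable only if
$$
\tanh(r/2)\le16\sqrt{\log(e/u)/(du)}.
$$
At a fixed level, the order of the radius is thus already forced by a typical sign pattern.

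## 7 Discussion

We have found the radius up to a bounded error for bounded $du$, and up to a constant factor at all larger levels. The constants in Theorem 3 are not sharp, and we have not proved that $\sqrt d\,r_d(u)$ converges for fixed $u$.

The upper bounds apply to every copula model. The lower bounds use copulas built for the purpose, and it remains to be seen how much of the cube can be reached within families such as vine or skew-$t$ copulas.

---

# Supplementary Material

## S1 Proofs

For a graph on $[d]$, let $E(T)$ and $N(T)$ count the edges and non-edges inside a set $T$. For a tail law, put
$$
E_U=\mathbb E[E(U)],\qquad N_U=\mathbb E[N(U)],\qquad \Pi_U=E_U+N_U=\mathbb E\tbinom{|U|}2,
$$
and define $E_L,N_L,\Pi_L$ in the same way. Also put $D_{ij}=p^U_{ij}-p^L_{ij}$ and $M_{ij}=p^U_{ij}+p^L_{ij}\le1$.

Every upper bound starts from a number $0<r<r_d(u)$, a sign pattern $\sigma$, and a tail law with margins $u$ that realizes $r\sigma$. With $K=e^r$, such a law satisfies
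$$
E_U=KE_L,\qquad N_L=KN_U,\qquad \sum_{i<j}\sigma_{ij}D_{ij}=\tanh(r/2)\,(\Pi_U+\Pi_L).\tag{S1}
$$

*Thinning* a tail law means deleting the indices from $U\cup L$ independently, each with its own probability. It multiplies $p^U_{ij}$ and $p^L_{ij}$ by the same factor, and it lowers the margins to any desired values.

### S1.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Necessity is clear. Given a tail law with margins $u$, let $Y$ be uniform on $[0,1]$ and independent of $(U,L)$. Put $X_i=uY$ for $i\in L$, $X_i=1-uY$ for $i\in U$, and $X_i=u+(1-2u)Y$ otherwise. Each $X_i$ is uniform. At level $v\le u$ the joint tail probabilities are $(v/u)p^U_{ij}$ and $(v/u)p^L_{ij}$. ∎

*Proof of Proposition 2.* For an edge $ij$, the uniform law on $(\{i,j\},\emptyset)$, $(\emptyset,\{i\})$, $(\emptyset,\{j\})$ is a tail law that is admissible for every $r$. For a non-edge, exchange $U$ and $L$. Mix a small amount of each of these laws into the given law, and then thin. This gives, for each $\sigma$, an $r$-admissible law $Q_\sigma$ with margins $u$ and all $M_{ij}>0$.

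Let $\max|a_{ij}|\le r$, and let $v_\sigma=(p^U_{ij}-e^{a_{ij}}p^L_{ij})_{i<j}$ be computed under $Q_\sigma$. By (1), $\sigma_{ij}v_{\sigma,ij}\ge0$ for all pairs. If $0$ were outside the convex hull of the $v_\sigma$, some $z$ would satisfy $\langle z,v_\sigma\rangle<0$ for all $\sigma$. Choosing $\sigma$ with $\sigma_{ij}z_{ij}\ge0$ contradicts this.

Hence a mixture of the $Q_\sigma$ has $p^U_{ij}=e^{a_{ij}}p^L_{ij}$. Both sides are positive because $M_{ij}>0$, so Proposition 1 applies. ∎

### S1.2 Proof of Theorem 1

Let $u\le1/d$. Give mass $u/(d-1)$ to each $(\{i\},\{l\})$ with $i\ne l$, and the remaining mass $1-du$ to $(\emptyset,\emptyset)$.

For each pair $i<j$, choose $l\notin\{i,j\}$. Move mass $\varepsilon e^{a_{ij}}$ from $(\{i\},\{l\})$ to $(\{i,j\},\{l\})$, and the same mass from $(\{j\},\{l\})$ to $(\emptyset,\{l\})$. Make the corresponding moves with $U$ and $L$ exchanged, using mass $\varepsilon$. For small $\varepsilon>0$ the result is a tail law with margins $u$, $p^U_{ij}=\varepsilon e^{a_{ij}}$ and $p^L_{ij}=\varepsilon$.

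Let $\lambda>1$ and take the empty graph. Jensen's inequality gives $2N_U\ge\lambda(\lambda-1)$, while $2N_L\le(d-1)\lambda$. By (S1), $K\le(d-1)/(\lambda-1)$. ∎

### S1.3 Three lemmas

Taking disjoint unions of graphs shows that
$$
t_k(nm)\le n\,t_k(m)\qquad\text{for integers }n\ge1.\tag{S2}
$$
Also $t_k(m)\le\lceil m\rceil$, and $t_k(m)$ is non-decreasing and unbounded in $m$.

**Lemma S1.** *Let $k\ge1$ and $0\le m\le d$ be integers, with $m=0$ if $k=1$. Put $s=t_{k+1}(d)$ and $t=t_k(m)$, with $t=0$ if $m=0$. If $\delta=\lambda-k+um/k$ is positive, then*
$$
e^{r_d(u)}\le t+s+2k+\frac{3\lambda}{\delta}\Bigl(k+s+\frac{tm}d\Bigr).
$$

*Proof.* Split $[d]$ into $V_1$ of size $m$ and its complement $V_2$. On $V_1$ place a graph with no $k$-clique and independence number $t$. On $V_2$ place a graph with no $(k+1)$-clique and independence number at most $s$. Put no edges between the parts. We claim that every set $T$ satisfies
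$$
3N(T)\ge|T|-k+|T\cap V_1|/k.
$$
Deleting one end of each non-edge leaves a clique, so $N(T)\ge|T|-k$. This settles the case $T\cap V_1=\emptyset$. If $|T|<k$, the right side is negative. In the remaining case $T$ is not a clique, so $N(T)\ge1$, and the right side is at most $2N(T)+1$. This proves the claim, and taking expectations gives $N_U\ge\delta/3$.

Turán's theorem states that $|T|^2\le a\{2E(T)+|T|\}$ if $T$ has independence number at most $a$. Applied to $U$ in the complement graph, it gives
$$
2E_U\le\mathbb E|U|^2\le k(2N_U+\lambda).
$$
Applied to the two parts of $L$, it gives
$$
N_L\le\mathbb E|L\cap V_1|^2+\mathbb E|L\cap V_2|^2\le2(t+s)E_L+\lambda(s+tm/d).
$$
If $K\ge t+s$, these bounds and (S1) yield $KN_U\le k(2N_U+\lambda)+\lambda(s+tm/d)$. Dividing by $N_U$ finishes the proof. ∎

For lower bounds it is convenient to build $U$ and $L$ separately. A *weight system* assigns a nonnegative $U$-weight and a nonnegative $L$-weight to each nonempty subset of $[d]$. On each side, the *mass* is the total weight, and the *coverage* of an index or a pair is the weight of the sets containing it. The system is *$r$-admissible* if its pair coverages satisfy (1). Sums of $r$-admissible systems are $r$-admissible.

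**Lemma S2.** *Suppose that every sign pattern has an $r$-admissible weight system in which every index has both coverages equal to $u$, both masses are less than $1$, and all sets used have size at most $1/(3u)$. Then $r_d(u)\ge r$.*

*Proof.* Multiply the weights by a factor in $(1,3/2]$ that keeps the masses below $1$, and put the missing mass on $\emptyset$. This gives a law for $U$ and a law for $L$. Under either law, a fixed set of size at most $1/(3u)$ is met with probability at most $1/2$.

Let $\mathcal F$ be a nonempty family in the support of $U$. With probability at least $1/2$, the set $L$ is disjoint from some member of $\mathcal F$. If $\mathbb P(U\in\mathcal F)>1/2$, this happens with probability $1$. By the weighted form of Hall's marriage theorem, the two laws have a coupling with $U\cap L=\emptyset$. Now apply Proposition 2. ∎

**Lemma S3.** *Fix a graph on $[d]$, a set $W\subset[d]$, and numbers $v^U,v^L\in[u/2,u]$ and $m>0$. Let $k,t$ be integers with $2\le k\le t\le t_k(m)$. There is a weight system on subsets of $W$ of size at most $t$ such that:*

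* *each index in $W$ has coverages $v^U$ and $v^L$;*
* *the masses are less than $v^U|W|/k+um$ and $v^L|W|/k+um$;*
* *the system is $r$-admissible with $e^r=(t-1)/(2k-2)$.*

*For $k=1$, singletons give the first two properties and admissibility for every $r$.*

*Proof.* Remove disjoint cliques and independent sets of size $t$ from $W$ for as long as possible. Give each removed clique the $U$-weight $v^U$, and spread the $L$-weight $v^Lt/k$ uniformly over its $k$-subsets. Its pairs then have coverages $v^U$ and $v^L(k-1)/(t-1)$, whose ratio is at least $(t-1)/(2k-2)$. Treat each removed independent set in the same way, with $U$ and $L$ exchanged.

In what remains, every set of at least $m$ indices contains both a $k$-clique and an independent $k$-set, since $t\le t_k(m)$. Cover all but fewer than $m$ of the remaining indices by disjoint $k$-cliques, and cover the rest by singletons. Give each of these sets the $U$-weight $v^U$. Do the same on the $L$-side with independent $k$-sets. The mass bounds hold because every set other than these singletons has size at least $k$. ∎

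### S1.4 Proof of Theorem 2

In this subsection constants may depend on $k$, and $d$ is large in terms of $k$.

*Upper bound.* In Lemma S1 we have $\eta+m/(2d)\le\delta\le2$. For $\eta>0$, the choice $m=0$ gives
$$
e^{r_d(u)}\lesssim t_{k+1}(d)/\eta.\tag{S3}
$$
This completes the case $k=1$.

Let $k\ge2$. If $m\ge\max(1,-4\eta d)$, then $\delta\ge m/(4d)$, and hence
$$
e^{r_d(u)}\lesssim t_k(m)+(d/m)\,t_{k+1}(d).
$$
Let $m_*$ attain the minimum defining $\tau_k(d)$. There are three cases.

* If $\eta\ge0$, take $m=m_*$ to obtain $e^{r_d(u)}\lesssim\tau_k(d)$.
* If $-1/4\le\eta<0$, take $m=\max(m_*,\lceil4|\eta|d\rceil)$. By (S2), $e^{r_d(u)}\lesssim\tau_k(d)+t_k(|\eta|d)$.
* If $\eta<-1/4$, use monotonicity in $u$ and apply (S3) at $du=(k-1)+1/2$. This gives $e^{r_d(u)}\lesssim t_k(d)\le4t_k(|\eta|d)$.

Together with (S3), these prove $e^{r_d(u)}\lesssim\Phi$.

*First lower bound.* We show that, for $k\ge2$ and $0<\zeta\le1/2$,
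$$
\lambda\le k-\zeta\quad\Longrightarrow\quad e^{r_d(u)}\gtrsim t_k(\zeta d).\tag{S4}
$$
Put $m=\zeta d/(2k^2)$ and $t=t_k(m)$. By (S2), $t\gtrsim t_k(\zeta d)$. If $t<k$, then (S4) follows from $r_d(u)\ge0$. Otherwise $m>1$, so that $t\le2m$ and $tu\le1/4$. Lemma S3 with $W=[d]$ and $v^U=v^L=u$ gives masses below
$$
\lambda/k+um\le1-\zeta/(2k).
$$
Lemma S2 now proves (S4).

*Second lower bound.* Put $\Psi=\tau_k(d)$ if $\eta\le0$, and $\Psi=\Phi$ if $\eta>0$. In view of (S4), it remains to prove $e^{r_d(u)}\gtrsim\Psi$. Let
$$
\rho=t_{k+1}(d)/\Psi,\qquad\gamma=31k(k+1)\rho,
$$
and note that $\rho\ge\eta$. If $\gamma>1/2$, then $\Psi\lesssim t_{k+1}(d)$, and (S4) with $k+1$ and $\zeta=1/2$ suffices.

Assume $\gamma\le1/2$ and fix a graph. We first supply part of the coverage by sets of size at least $k+1$. The mass saved in this way will pay for the singletons in Lemma S3.

Put $s=\lfloor t_{k+1}(d)/(4k+4)\rfloor$. Then $k+1\le s\le t_{k+1}(d/4)$ and $su\le1/4$. Split $[d]$ into two nearly equal halves. From the first half, remove disjoint $(k+1)$-cliques and independent $s$-sets until fewer than $d/4$ indices remain. The removed sets cover at least $d/5$ indices.

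Give each removed clique the $U$-weight $\gamma u$. Give each removed independent set the $L$-weight $u/2$, and spread the $U$-weight $\gamma us/(k+1)$ uniformly over its $(k+1)$-subsets. In the second half do the same for the complement graph, with $U$ and $L$ exchanged. The resulting system is $r$-admissible with
$$
e^r=\frac{s-1}{2k\gamma}\gtrsim\Psi .
$$
On either side, the sum $\Gamma$ of the coverages of the indices is at least $\gamma\lambda/5$, and the mass is at most $\Gamma/(k+1)$.

The coverages still missing lie in $[u/2,u]$. They are constant on each of five classes: the unions of the removed sets of each of the four kinds, and the untouched indices. Complete each class by Lemma S3, with $m=\rho d$ and, for $k\ge2$, with $t=\lfloor t_k(m)/(4k+4)\rfloor$. Then $tu\le1/4$.

We check that $t$ is large enough when $k\ge2$. Put $m'=\lfloor m\rfloor+1\le d$. Since $(d/m')t_{k+1}(d)<\Psi\le\tau_k(d)$, the definition of $\tau_k(d)$ forces $t_k(m')\ge\Psi$. By (S2), $t_k(m)\ge\Psi/2$. As $\Psi\ge t_{k+1}(d)\to\infty$, we get $t\ge k$ and $t\gtrsim\Psi$.

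The completed system is therefore $r$-admissible with $e^r\gtrsim\Psi$. Each of its masses is at most
$$
\frac{\Gamma}{k+1}+\frac{\lambda-\Gamma}{k}+5um
\le1+\frac\eta k-\frac{31}5\lambda\rho+5\lambda\rho<1,
$$
because $\eta/k\le\lambda\rho$. Lemma S2 completes the proof. ∎

### S1.5 Proof of Corollary 1

Part (i) follows from Theorem 2, (S2) and $t_{k+1}(d)\le\tau_k(d)\le t_k(d)$.

The Ramsey bounds quoted in Section 3, together with $t_2(m)=m$, give $t_k(m)=m^{1/(k-1)}d^{o(1)}$ uniformly for $m\in[d]$. Writing $m=d^\beta$, we obtain
$$
\frac{\log\tau_k(d)}{\log d}\longrightarrow\min_{0\le\beta\le1}\max\Bigl\{\frac\beta{k-1},\ 1+\frac1k-\beta\Bigr\}=\frac{k+1}{k^2},
$$
with the minimum at $\beta=1-k^{-2}$. This and (i) prove (ii).

For (iii), use $t_2(d)=d$, $t_3(d)\asymp\sqrt{d\log d}$ and $\tau_2(d)\asymp\sqrt{d\,t_3(d)}$. ∎

### S1.6 Proof of Theorem 4

Put $k=\lceil\lambda\rceil+1\ge3$, $m=d/k^2$ and $y=(\log m)/(k-1)$. Then $y\ge(\log d)/\lceil\lambda\rceil-2$. It suffices to prove $r_d(u)\ge y-3$, and we may assume $y>3$.

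Let $q=\lfloor e^{y-1}\rfloor-1\ge2e^{y-3}$ and $t=q(k-1)+1$. The Erdős–Szekeres bound gives
$$
t\le R(k,t)\le\{e(q+1)\}^{k-1}\le m .
$$
Hence $t\le t_k(m)$ and $tu\le um<1/k\le1/3$. Lemma S3 on $[d]$ gives masses below $\lambda/k+1/k\le1$. By Lemma S2, $r_d(u)\ge\log(q/2)\ge y-3$, which proves (2).

For the upper bound we use Theorem 1.3 of Bradač (2026): for each $\varepsilon>0$ there is a constant $C$ such that $R(n,t)\ge(t/n)^{(1-\varepsilon)n}$ whenever $n\ge C$ and $t\ge Cn$.

Fix $0<\varepsilon<1$. Take $n=\lfloor\lambda\rfloor$ and $t=\lceil2n\,d^{1/((1-\varepsilon)n)}\rceil$. Under our assumptions $n\to\infty$ and $t/n\to\infty$, so eventually $R(n,t)>d$, that is, $t_n(d)<t$. Lemma S1 with $k=n-1$ and $m=0$ gives $e^{r_d(u)}\le9\lambda^2t$. Therefore
$$
r_d(u)\le\frac{\log d}{(1-\varepsilon)\lfloor\lambda\rfloor}+O(\log\lambda).
$$
Since $\log\lambda=o((\log d)/\lambda)$ and $\varepsilon$ is arbitrary, this matches (2). ∎

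### S1.7 Two constructions with small asymmetry

For a tail law, put $S_i=\mathbf 1(i\in U)-\mathbf 1(i\in L)$ and $Z_i=1-|S_i|$. Since $\mathbb ES_i=0$,
$$
D_{ij}=\tfrac12\mathbb E\bigl[S_i|S_j|+|S_i|S_j\bigr]=-\tfrac12\mathbb E[S_iZ_j+Z_iS_j].\tag{S5}
$$
For $0<\theta<1$, the inequality $\sigma_{ij}D_{ij}\ge\theta M_{ij}$ implies (1) for that pair with $r=2\theta$, because $(1+\theta)/(1-\theta)\ge e^{2\theta}$. We also use Hölder's inequality in the form
$$
\mathbb E|h|\ge(\mathbb Eh^2)^{3/2}(\mathbb Eh^4)^{-1/2}.\tag{S6}
$$

**Lemma S4.** *Let $\sigma$ be a sign pattern and let $B\subset[d]$ have size $n\ge2$. Let $1/4\le u<1/2$ and $\varepsilon=1-2u$. There is a tail law with margins $u$ on $B$ and $0$ elsewhere such that*
$$
\sigma_{ij}D_{ij}\ge\frac{2u\varepsilon}{\sqrt{1+6\varepsilon(n-1)}}\qquad(i,j\in B,\ i\ne j).
$$

*Proof.* Let $\xi_i$, $i\in B$, be independent, equal to $1$ and to $-1$ with probability $\varepsilon$ each, and equal to $0$ otherwise. Let $g_j$ be the sign of $h_j=\sum_{i\in B}\sigma_{ij}\xi_i$, replaced by an independent fair sign when $h_j=0$. Put $S_j=\mathbf 1(\xi_j\ne-1)\,g_j$.

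Since $\sigma_{jj}=0$, the variable $\xi_j$ is independent of $(\xi_i,g_j)$ for $i\ne j$. So the margins are $(1-\varepsilon)/2=u$.

We have $Z_i=(|\xi_i|-\xi_i)/2$. By symmetry, $\mathbb E[|\xi_i|g_j]=0$ and $\mathbb E[\xi_ig_j]=\sigma_{ij}\mathbb E|h|/(n-1)$, where $h$ has the common law of the $h_j$. Thus (S5) gives $\sigma_{ij}D_{ij}=u\,\mathbb E|h|/(n-1)$.

With $v=\mathbb Eh^2=2\varepsilon(n-1)$ we have $\mathbb Eh^4\le v+3v^2$. By (S6), $\mathbb E|h|\ge v/\sqrt{1+3v}$, as required. ∎

**Lemma S5.** *If $b$ is an integer with $2\le b<d$ and $b\log(d/b)>200\,du$, then $r_d(u)\ge1/(14\sqrt b)$.*

*Proof.* Fix $\sigma$, and put $\theta=1/(14\sqrt b)$ and $\beta=b/24$. For $\chi=\pm1$, say that a tail law has *type $\chi$* if
$$
\sigma_{ij}D_{ij}\ge\theta\,\mathbf 1(\sigma_{ij}=\chi)\,M_{ij}\qquad\text{for all }i\ne j.
$$
Let $\mathcal P_\chi$ be the set of margin vectors of laws of type $\chi$. Let $\mathcal P_0$ be the set of margin vectors of $\theta$-admissible laws.

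Each of these three sets is compact and convex. By thinning, each is also closed under decreasing coordinates within $[0,\infty)^d$. For such a set $\mathcal P$, call $f\ge0$ a *test vector* if $\langle f,v\rangle\le1$ for all $v\in\mathcal P$. By separation, a vector $w\ge0$ belongs to $\mathcal P$ if $\langle f,w\rangle\le1$ for all test vectors. This is anti-blocking duality (Fulkerson, 1971).

If $|B|=b$, Lemma S4 at level $1/4$ gives a law on $B$ with $\sigma_{ij}D_{ij}\ge1/(4\sqrt{3b})\ge2\theta$ inside $B$. Hence
$$
\tfrac14\mathbf 1_B\in\mathcal P_{+1}\cap\mathcal P_{-1}.\tag{S7}
$$
Let $\mu_\chi(V)$ be the largest coordinate sum of a vector in $\mathcal P_\chi$ supported on $V$. Steps 1–3 prove that every nonempty $V\subset[d]$ satisfies
$$
\mu_{+1}(V)+\mu_{-1}(V)\ge\beta\log(|V|/b).\tag{S8}
$$

*Step 1: a smallest counterexample.* Suppose that $V$ is a counterexample to (S8) of smallest size $n$. Then $n>b$, so (S7) gives $\mu_{\pm1}(V)\ge b/4$. Therefore $\log(n/b)>12$. By minimality, every proper subset $T\subset V$ of size $j\ge1$ satisfies, for both values of $\chi$,
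$$
\mu_\chi(T)\ge\beta\log(j/b)-\mu_{-\chi}(V)\ge\mu_\chi(V)-y_j,\qquad y_j=\beta\log(n/j).
$$
Choose $P\subset V$ of size $n-2b\ge n/2$. For $i\in V\setminus P$, put $\bar\sigma_i=|P|^{-1}\sum_{j\in P}\sigma_{ij}$. There are a sign $\chi$ and a set $B\subset V\setminus P$ of size $b$ such that $\chi\bar\sigma_i\le0$ on $B$. Put $\mu=\mu_\chi(V)$ and $\nu=\mu-b/4\ge0$.

*Step 2: margins on $P$ can be varied.* We show that $\mathcal P_\chi$ contains every $w\ge0$ supported on $P$ with $\sum w_j=\nu$ and $\max w_j\le4\mu/n$.

Let $f$ be a test vector for $\mathcal P_\chi$, and label $P$ so that $f_1\ge f_2\ge\cdots$. By (S7), $f_1+\dots+f_b\le4$, so $f_j\le4/b$ for $j>b$. Applying Step 1 to $T=\{1,\dots,j\}$ gives $f_j(\mu-y_j)\le1$. For $j>b$, using this inequality twice, we obtain
$$
\mu f_j\le1+y_jf_j\le1+\frac{y_j}{\mu}(1+y_jf_j)\le1+\frac1\mu\Bigl(y_j+\frac{4y_j^2}b\Bigr).
$$
Comparison with integrals gives $\sum_{j\le n}y_j\le\beta n$ and $\sum_{j\le n}y_j^2\le2\beta^2n$. Since $V$ is a counterexample, $\mu^2\le\beta^2\log^2(n/b)\le\beta^2n/b$. Treating $j\le b$ and $j>b$ separately, we find
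$$
\mu\langle f,w\rangle\le\frac{16\mu^2}n+\nu+4\beta+\frac{32\beta^2}b\le\nu+4\beta+\frac{48\beta^2}b=\mu .
$$
Thus $w\in\mathcal P_\chi$.

*Step 3: attaching $B$.* Let $\xi_i$, $i\in B$, be independent fair signs. For $j\in P$, define
$$
g_j=\operatorname{sgn}\sum_{i\in B}\sigma_{ij}\xi_i,\qquad z_j=\frac12\Bigl(g_j-\frac1{|P|}\sum_{l\in P}g_l\Bigr),\qquad w_j(\xi)=\bar w\,(1+z_j),
$$
where $\operatorname{sgn}0=0$ and $\bar w=\nu/|P|$. Since $|z_j|\le1$ and $\sum z_j=0$, Step 2 shows that $w(\xi)\in\mathcal P_\chi$ for every $\xi$. It also shows that $\bar w\mathbf 1_P\in\mathcal P_\chi$. By symmetry and (S6),
$$
\mathbb Ez_j=0,\qquad\mathbb E[\xi_iz_j]=\frac\kappa2(\sigma_{ij}-\bar\sigma_i),\qquad\kappa=\frac1b\,\mathbb E\Bigl|\sum_{i\in B}\xi_i\Bigr|\ge\frac1{\sqrt{3b}}.
$$
Mix the following two tail laws with equal weights.

1. Put $S_i=\xi_i$ on $B$. Given $\xi$, draw the part in $P$ from a law of type $\chi$ with margins $w(\xi)$.
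2. Draw the part in $B$ from the law used for (S7). Independently, draw the part in $P$ from a law of type $\chi$ with margins $\bar w\mathbf 1_P$.

We check that the mixture has type $\chi$. Pairs inside $P$ satisfy the required inequality by linearity. Pairs inside $B$ have $\sigma_{ij}D_{ij}\ge\theta\ge\theta M_{ij}$, the first law contributing zero to $D_{ij}$. For $i\in B$ and $j\in P$, direct calculation gives
$$
M_{ij}=\frac34\bar w,\qquad\sigma_{ij}D_{ij}=\frac{\kappa\bar w}4(1-\sigma_{ij}\bar\sigma_i).
$$
The last factor is always nonnegative, and it is at least $1$ when $\sigma_{ij}=\chi$. Since $\kappa/3\ge\theta$, these pairs also satisfy the inequality. All other pairs have $M_{ij}=0$.

The mixture is supported on $V$, and its margins sum to $\nu+3b/8>\mu$. This contradicts the definition of $\mu$ and proves (S8).

*Step 4: from one type to admissibility.* Take a law of type $+1$. It has $p^U_{ij}\ge e^{2\theta}p^L_{ij}$ on edges and $p^L_{ij}\ge p^U_{ij}$ on non-edges. Keep each element of $U$ independently with probability $e^{-\theta}$. Keep the whole of $L$ with probability $e^{-\theta}$, and otherwise replace it by $\emptyset$.

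The margins and $p^L_{ij}$ are multiplied by $e^{-\theta}$, while $p^U_{ij}$ is multiplied by $e^{-2\theta}$. The new law is therefore $\theta$-admissible. Type $-1$ is symmetric. Since $e^{-\theta}\ge1/2$, we conclude that $\frac12\mathcal P_{\pm1}\subset\mathcal P_0$.

Let $f$ be a test vector for $\mathcal P_0$, labelled so that $f_1\ge\dots\ge f_d$. By (S7) and (S8),
$$
f_1+\dots+f_b\le8,\qquad f_j\le\min\Bigl\{\frac8b,\ \frac{96}{b\log(j/b)}\Bigr\}\quad(j>b).
$$
Splitting the sum at $j=\sqrt{bd}$ and using $\log z\le\sqrt z$, we obtain
$$
\sum_{j=1}^df_j\le8\sqrt{d/b}+\frac{192\,d}{b\log(d/b)}\le\frac{200\,d}{b\log(d/b)}.
$$
So $\mathcal P_0$ contains the constant vector with entries $b\log(d/b)/(200d)>u$. Proposition 2 finishes the proof. ∎

### S1.8 Proof of Theorem 3

Here $\lambda\ge2$. Since $\mathbb E|U|^2\ge\lambda^2\ge2\lambda$, every tail law with margins $u$ satisfies
$$
\lambda^2\le\mathbb E|U|^2\le4\Pi_U,
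$$
and the same holds for $L$.

*Part (ii).* Put $\varepsilon=1-2u$. Apply Lemma S4 with $B=[d]$ at levels decreasing to $u$. Proposition 2 gives $r_d(u)\ge\varepsilon/\sqrt{1+6\varepsilon d}$.

For the upper bound, take a symmetric Sylvester–Hadamard matrix of order in $[d,2d)$. Let $\sigma$ be a principal $d\times d$ submatrix with its diagonal set to zero. Its operator norm is at most $\sqrt{2d}+1\le2\sqrt d$. By (S5), $|D_{ij}|\le\varepsilon$ and
$$
\sum_{i<j}\sigma_{ij}D_{ij}=-\tfrac12\mathbb E[S^{\mathsf T}\sigma Z]\le d\,\mathbb E\|Z\|_2\le d^{3/2}\sqrt\varepsilon .
$$
Since $\Pi_U+\Pi_L\ge d^2/32$, (S1) gives $\tanh(r/2)\le32\min(\varepsilon,\sqrt{\varepsilon/d})$. The right side is below $1/2$ for large $d$, and (ii) follows.

*Part (i), lower bound.* Put $x=\log(1/u)/\lambda$. There are three cases.

* If $x\ge16$, then (2) and $\lceil\lambda\rceil\le3\lambda/2$ give $r_d(u)\ge2x/3-5\ge x/3$.
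* If $x<16$ and $u\le516^{-2}$, take $b=\lceil500/x\rceil\le516/x$. Then $d/b\ge u^{-1/2}$, so $b\log(d/b)\ge250\lambda$. Lemma S5 gives $r_d(u)\gtrsim\sqrt x$.
* If $516^{-2}<u\le1/4$, then $x\asymp1/d$, and $r_d(u)\ge r_d(1/4)\gtrsim d^{-1/2}$ by (ii).

In each case $r_d(u)\gtrsim x+\sqrt x$.

*Part (i), upper bound for small $x$.* Put $\phi(n)=\{n^3\log(ed/n)\}^{1/2}$ and $\phi(0)=0$. Choose $\sigma$ uniformly at random. By Hoeffding's inequality and $\binom dn\le(ed/n)^n$, the bound
$$
|E(T)-N(T)|\le2\phi(|T|)\qquad\text{for all }T
$$
fails with probability at most $2\sum_{n=2}^d(ed/n)^{-3n}<0.01$. Fix a pattern for which it holds.

On $(0,d]$ the function $\phi$ increases and $\phi(n)/n^2$ decreases. Hence $\phi(n)\le(\lambda^2+n^2)\phi(\lambda)/\lambda^2$. It follows that $\mathbb E\phi(|U|)\le8\Pi_U\phi(\lambda)/\lambda^2$, and likewise for $L$. Since $\sum_{i<j}\sigma_{ij}D_{ij}=(E_U-N_U)-(E_L-N_L)$, (S1) gives
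$$
\tanh(r/2)\le16\sqrt{\log(e/u)/\lambda}.\tag{S9}
$$
For $u\le1/4$ the right side is at most $16\sqrt{2x}$. Thus $r_d(u)\lesssim\sqrt x$ when $x\le2^{-11}$.

*Part (i), upper bound for larger $x$.* Put $z=(\log d)/\lambda\le x+1$, $y=2+16z$ and $p=e^{-y}$. Choose each edge independently with probability $p$. For a set $T$ of size $n$,
$$
\mathbb Ee^{yE(T)}\le2^{\binom n2},\qquad\mathbb Ee^{-E(T)}\le\exp\Bigl\{-\frac p2\binom n2\Bigr\}.
$$
By Markov's inequality, each of the two bounds
$$
\frac p2\binom n2-2n\log d\ \le\ E(T)\ \le\ \frac1y\Bigl\{\binom n2+2n\log d\Bigr\}\tag{S10}
$$
fails with probability at most $d^{-2n}$. Both are trivial for $n\le1$. Since $2\sum_{n\ge2}d^{-n}<1$, some graph satisfies (S10) for all $T$. Take it as $\sigma$.

We have $2\lambda\log d=2z\lambda^2\le8z\Pi_U$. The upper bound in (S10), applied to $U$, therefore gives $E_U\le\Pi_U/2$. By (S1),
$$
\Pi_L\ge KN_U\ge K\Pi_U/2,\qquad E_L\le\Pi_U/2 .
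$$
The lower bound in (S10), applied to $L$, now gives
$$
\frac p4K\Pi_U\le E_L+2\lambda\log d\le\frac y2\Pi_U .
$$
Hence $K\le2ye^y\le e^{2y}$, so that $r_d(u)\le36+32x$. This is $\lesssim x$ when $x>2^{-11}$, and the proof is complete. ∎
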